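# Pure Exploration Under Matroid Constraints Within a Constant Factor of Bayes-Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider pure exploration under a matroid constraint when the arms have known independent priors. A policy pays for each sample and finally returns a basis. Its *risk* is the expected sampling cost plus the expected simple regret. We give an algorithm whose regret is at most the optimal risk, and whose cost is at most 9 times the optimal risk. The guarantee holds for every matroid, all priors, all observation models and all costs. It is non-asymptotic and has no logarithmic factors. The algorithm solves only one-arm stopping problems, and runs in polynomial time when the arms are given as finite acyclic Markov chains.

To our knowledge, no constant-factor approximation of the risk was known even for selecting a single arm, which is the classical Bayesian ranking and selection problem. The result extends to valuated matroids.

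## 1 Introduction

In a pure exploration problem, a learner samples stochastic arms and is then judged by a single final decision. Chen, Gupta and Li [CGL16] studied the case in which this decision is a basis of a matroid, a problem they called Best-Basis. It includes choosing the best arm, the top $k$ arms, and a maximum spanning tree. For $n$ arms and rank $k$, they found an $\varepsilon$-optimal basis with probability $1-\delta$ from $O(n\varepsilon^{-2}\ln(k/\delta))$ samples, which is optimal in the worst case. They also gave bounds for exact identification and for the average weight of the basis.

Such bounds leave open how close an efficient algorithm can come to the best way of sampling the arms at hand. The arms may differ in noise, in price, and in how much is already known about them. The best policy may ignore most of them, and may accept some without any test. The standard way to pose the question is to place a prior on each arm and to compete with all policies that know this prior.

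For $x\in\mathbb R^S$ and a basis $B$ of a matroid on $S$, write $x(B)=\sum_{g\in B}x_g$ and $h(x)=\max_B x(B)$.

**Definition 1.1 (Bayes-Basis).** An instance consists of a matroid $\mathcal M$ on a set $S$ of $n$ arms. Each arm $g$ has a cost $c_g>0$ and a real random sequence $(\mu_g,X_{g,1},X_{g,2},\dots)$ with a known law, where $\mathbb E|\mu_g|<\infty$. The sequences of different arms are independent. The $j$-th sample of arm $g$ costs $c_g$ and reveals $X_{g,j}$.

A policy $\pi$ samples adaptively, possibly at random, stops almost surely, and returns a basis $K$. Let $\mathsf{Cost}(\pi)$ be its expected total cost, and define
$$\mathsf{Reg}(\pi)=\mathbb E[h(\mu)-\mu(K)],\qquad \mathsf{Risk}(\pi)=\mathsf{Reg}(\pi)+\mathsf{Cost}(\pi),\qquad \mathsf{Risk}^*=\inf_\pi\mathsf{Risk}(\pi).$$

We assume nothing about how the samples of an arm are related to its weight $\mu_g$. The definition therefore covers the following problems.

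1. If the samples are conditionally i.i.d. with mean $\mu_g$, we obtain Best-Basis under a prior. Then $\mathsf{Reg}(\pi)/k$ is the expected simple regret discussed in [CGL16]. The weight may also be a quantile or any other integrable statistic of the reward distribution.
2. For $k=1$, we obtain ranking and selection with linear loss and sampling costs [RS61, FPD08, CF12].
3. If one sample reveals $\mu_g$, we obtain Pandora's box with nonobligatory inspection [Dov18], measured by regret. Computing an optimal policy is NP-hard here, already for $k=1$ [FLL23].

### 1.1 Competing with the Optimal Policy

**Theorem 1.2 (Main Result).** *There is an algorithm,* ExchangeRace, *that on every Bayes-Basis instance satisfies*
$$\mathsf{Reg}\le\mathsf{Risk}^*\qquad\text{and}\qquad\mathsf{Cost}\le 9\,\mathsf{Risk}^*.$$
*In particular, its risk is at most $10\,\mathsf{Risk}^*$.*

In terms of sample complexity, the theorem reads as follows.

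**Corollary 1.3.** *Suppose some policy has regret at most $r>0$ and takes at most $T$ samples in expectation. For any $\eta>0$,* ExchangeRace *with all costs set to $\eta r/T$ has regret at most $(1+\eta)r$ and takes at most $9(1+1/\eta)T$ samples in expectation.*

Indeed, with these costs $\mathsf{Risk}^*\le(1+\eta)r$.

The optimal policy solves a dynamic program over the joint states of all the arms. Our algorithm needs only one optimal stopping problem per arm. For continuous observations we regard the solutions of these problems as given. In discrete models they can be computed efficiently, as we show in the appendix.

**Proposition 1.4.** *Suppose each arm is given as a finite acyclic Markov chain of posterior states, labeled by posterior means. Then* ExchangeRace *uses polynomially many arithmetic operations and independence queries. Bernoulli arms with arbitrary priors can be truncated to such chains, of size polynomial in $n$, $1/\min_g c_g$ and $1/\eta$, while increasing $\mathsf{Risk}^*$ by a factor of at most $1+\eta$.*

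Earlier approximation algorithms measure the whole weight of the solution. For the net value, which is weight minus cost, there are approximation schemes in the Pandora setting [FLL23, BC23, MS26] and constant factors under matroid constraints [CCHS24, CCD25]. For minimizing weight plus cost in the Pandora setting, Scully and Doval [SD24] obtained a factor $4/3$.

These guarantees permit an error proportional to the weight of the basis. The risk can be arbitrarily small compared with that weight, as happens when samples are cheap, so they give no bounded ratio for the risk. Conversely, Theorem 1.2 does not give a multiplicative guarantee for the net value.

### 1.2 Other Objectives

The weight of a basis may include a known non-additive term. For example, in the worker-task application of [CGL16], each assignment of a worker to a task may carry a known profit, in addition to the unknown value of the task.

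**Theorem 1.5.** *Theorem 1.2 still holds when the weight of a basis $B$ is $\omega(B)+\mu(B)$, where $\omega$ is a known matroid valuation.*

The choice of regret as the loss matters. In [CGL16], a basis is called *$\varepsilon$-optimal* if it becomes optimal once each of its weights is raised by $\varepsilon$. For that notion there is no efficient analogue of Theorem 1.2, even when samples carry no information.

**Proposition 1.6.** *Given a binary matroid and independent two-point priors, it is NP-hard to find a basis that minimizes, within any constant factor, the probability of not being $\frac14$-optimal.*

### 1.3 Prior and Our Techniques

The usual tool for costly information replaces each weight $\mu_g$ by a *surrogate* $W_g$ that accounts for the cost of learning it [Wei79, KWW16, SD24, CCHS24]. No policy has net value above $\mathbb Eh(W)$, a form of Whittle's bound [Whi80, BS13]. In our terms,
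$$\Gamma:=\mathbb Eh(\mu)-\mathbb Eh(W)\le\mathsf{Risk}^*.$$
This bound is usually compared with a *committing* policy. In the Pandora setting, such a policy decides in advance, for each arm, either never to sample it or never to select it unsampled. Another popular approach samples arms according to their posterior probability of being optimal [Rus16]. None of these suffices for our problem.

**Proposition 1.7.** *Each of the following ratios is unbounded, even for $k=1$ and $n\le3$:*

1. *$\mathsf{Risk}^*/\Gamma$;*
2. *the risk of the best committing policy, divided by $\mathsf{Risk}^*$;*
3. *the risk of Thompson sampling or top-two Thompson sampling with any stopping rule, divided by $\mathsf{Risk}^*$.*

Our main step is a structural dichotomy for matroids. In every posterior state, at least one of two things happens.

- Some arm can be sampled so that $\Gamma$ decreases by a constant fraction of its cost. Whittle's bound pays for such samples.
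- There is a basis $I$ such that each arm is unlikely to be threatened by any of its exchange partners. The surrogate regret of $I$ is then, up to a constant factor, a sum over single exchanges.

The second case resembles prize-collecting vertex cover. We prove that any policy must either sample an endpoint of an exchange or give up the corresponding gain. We then choose at random between sampling an endpoint and stopping, and charge this round directly to the optimal policy.

Several ingredients have precedents. Comparing the optimal bases for upper and lower interval endpoints, and querying the ends of an exchange, come from spanning trees under explorable uncertainty [EHK+08, MMS17]. Choosing an endpoint with probability inversely proportional to its cost is Pitt's rule for vertex cover [Pit85]. Lemma 3.3 plays the role that the OSSS inequality plays in the work of Blanc, Lange and Tan on priced queries [BLT21].

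### 1.4 Other Related Work

Prior-free pure exploration under general constraints is studied in [CLK+14, CGL+17]. Those guarantees, like the ones in [CGL16], hold for every mean vector, whereas ours hold on average over the prior.

For a single best arm with regular priors, Komiyama et al. [KAKQ24] obtain the optimal Bayesian simple regret up to a constant as the budget tends to infinity. For top-$k$ selection, Goldberger and Rudi [GR26] attain half of the optimal asymptotic exponent of the posterior regret. Budgeted learning [GM07, Guh26] approximates the value of the selected arm. If every selected arm must be explored completely, an index policy is optimal for matroids [GJSS19].

Closest in spirit is the theorem of Sellke and Valiant [SV26], following Guha and Munagala [GM14], that Thompson sampling makes at most twice as many mistakes as any other policy. Their objective is cumulative and does not depend on the size of a mistake.

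## 2 Preliminaries

### 2.1 Useful Facts about Matroids

We delete loops and contract the elements that lie in every basis, since neither affects the regret. We write $z_+=\max(z,0)$. The *threshold* of arm $g$ is
$$\theta_g(x)=x_g+\max_{B\not\ni g}x(B)-\max_{B\ni g}x(B).$$
It does not depend on $x_g$, and $|\mu_g-\theta_g(\mu)|$ is the gap of [CGL16]. By definition,
$$h(x)=\max(x_g,\theta_g(x))+(\text{a term that does not depend on }x_g).\tag{1}$$

Fix a basis $I$. We call $(e,f)$ an *exchange pair* if $e\in I$, $f\notin I$, and $I-e+f$ is a basis. The letters $e$ and $f$ always denote arms inside and outside $I$, respectively. Let $N(g)$ be the set of arms that form an exchange pair with $g$. Then $C_f=N(f)+f$ is a circuit and $D_e=N(e)+e$ is a cocircuit.

We use two standard facts. First, a circuit and a cocircuit never meet in exactly one element. Second, by Brualdi's theorem [Bru69], any two bases $B,B'$ admit a bijection $\sigma:B\setminus B'\to B'\setminus B$ such that every $B-g+\sigma(g)$ is a basis. In particular,
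$$x(B')-x(B)\le\sum_{g\in B\setminus B'}\big(x(B-g+\sigma(g))-x(B)\big).\tag{2}$$
Equality holds here, but we need only the inequality.

**Lemma 2.1.** *For every basis $I$ and every $x\in\mathbb R^S$, the following statements hold.*

1. *If $g\in C_f$, then $\theta_g(x)\ge\min_{g'\in C_f-g}x_{g'}$.*
2. *If $g\in D_e$, then $\theta_g(x)\le\max_{g'\in D_e-g}x_{g'}$.*
3. *With the last sum taken over exchange pairs,*
$$\sum_{f\notin I}(x_f-\theta_f(x))_+\ \le\ h(x)-x(I)\ \le\ \sum_{(e,f)}(x_f-x_e)_+.$$

*Proof.* Let $B$ be a best basis containing $g$. The fundamental cocircuit of $g$ with respect to $B$ meets $C_f$ in a second element $g'$. Then $B-g+g'$ is a basis, so $\theta_g\ge x_{g'}$.

Next, let $B$ be a best basis avoiding $g$. The fundamental circuit of $g$ with respect to $B$ meets $D_e$ in a second element $g'$. Then $B+g-g'$ is a basis, so $\theta_g\le x_{g'}$.

For the third statement, let $B^*$ be an optimal basis. The upper bound follows from (2) for $(I,B^*)$. Applying (2) to $(B^*,I)$ gives
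$$x(I)-h(x)\le\sum_{f\in B^*\setminus I}(\theta_f-x_f).$$
This is the lower bound, since $x_f\ge\theta_f$ for $f\in B^*$ and $x_f\le\theta_f$ for $f\notin B^*$. ∎

### 2.2 Surrogate Values

After any history, the arms are still independent and form a new instance, which we call the current *state*. All quantities in this subsection refer to the current state.

Fix an arm and drop its subscript. Let $m=\mathbb E\mu$. Let $U(\theta)$ be the optimal net value of the following one-arm game: sample the arm for as long as desired, and then take either the arm or a known reward $\theta$. Formally, $U$ is the increasing limit of
$$U_0(\theta)=\max(m,\theta),\qquad U_{j+1}(\theta)=\max\big(m,\ \theta,\ \mathbb EU_j^+(\theta)-c\big),$$
where the superscript $+$ refers to the random state after one more sample.

Call a function *tame* if it is convex, nondecreasing and 1-Lipschitz in each coordinate. Maxima and averages of tame functions are tame, and so is $h$. The next lemma is essentially known [SD24, CCHS24]; we prove the form we need.

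**Lemma 2.2.** *There is a bounded random variable $W$, the surrogate, with $\mathbb EW=m$ and $U(\theta)=\mathbb E\max(W,\theta)$ for all $\theta$. Let $[a,b]$ be the smallest closed interval that contains $W$ almost surely. Let $W^+$ be obtained by taking one more sample and drawing the surrogate of the resulting state. Then:*

1. *The function $G(\theta)=\mathbb E\max(W^+,\theta)-\mathbb E\max(W,\theta)$ satisfies $0\le G\le c$. If $a<b$, then $G=c$ on $[a,b]$.*
2. *For every tame $\phi:\mathbb R\to\mathbb R$, we have $\mathbb E\phi(W)\le\mathbb E\phi(\mu)$ and $\mathbb E\phi(W^+)\le\mathbb E\phi(W)+c$.*

*Proof.* By induction, each $U_j$ is tame and at most $\mathbb E\max(\mu,\theta)$. The same holds for $U$, and monotone convergence gives
$$U(\theta)=\max\big(m,\ \theta,\ \mathbb EU^+(\theta)-c\big).\tag{3}$$
As $|\theta|\to\infty$, the difference $\mathbb E\max(\mu,\theta)-\max(m,\theta)$ tends to zero. Hence $U(\theta)=\max(m,\theta)$ for all large $|\theta|$.

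The right derivative of $U$ is therefore the distribution function of a bounded variable $W$. The functions $U(\theta)$ and $\mathbb E\max(W,\theta)$ have the same right derivative and agree for large $\theta$, so they are equal. Letting $\theta\to-\infty$ gives $\mathbb EW=m$.

We have $G=\mathbb EU^+-U$, and $\mathbb EU^+(\theta)\ge\max(m,\theta)$. So (3) gives $0\le G\le c$. If $a<\theta<b$, then both $U(\theta)-m=\mathbb E(\theta-W)_+$ and $U(\theta)-\theta=\mathbb E(W-\theta)_+$ are positive. The third term in (3) then attains the maximum, so $G(\theta)=c$. Continuity extends this to the endpoints.

Finally, a tame $\phi$ can be written as
$$\phi(z)=\phi(0)+sz+\int\big(\max(z,\theta)-\max(0,\theta)\big)\,d\nu(\theta),$$
where $s$ is its slope at $-\infty$ and $\nu=\phi''$ is a nonnegative measure of mass at most 1. The variables $W$, $W^+$ and $\mu$ have the same mean. The second statement follows by integrating $U(\theta)\le\mathbb E\max(\mu,\theta)$ and $G(\theta)\le c$ against $\nu$. ∎

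From now on, $W=(W_g)_{g\in S}$ is a vector of independent surrogates. These are auxiliary variables, and the algorithm uses only their laws. Replacing $\mu_g$ by $W_g$ one coordinate at a time shows that $\Gamma\ge0$ in every state.

The next lemma bounds every policy, even when the first sample of each arm carries an extra fee.

**Lemma 2.3.** *Let $w_g\ge0$ for $g\in S$. Suppose that tame functions $F_Q:\mathbb R^Q\to\mathbb R$, one for each $Q\subseteq S$, satisfy*
$$F_Q(x)\ge h(x,m_{S\setminus Q}),\qquad F_Q(x)\ge\mathbb EF_{Q+g}(x,W_g)-w_g\quad\text{for all }g\notin Q.\tag{4}$$
*If a policy $\pi$ samples arm $g$ at least once with probability $q_g$, then*
$$\mathsf{Risk}(\pi)+\sum_g w_gq_g\ \ge\ \mathbb Eh(\mu)-F_\emptyset.$$

*Proof.* Consider $\pi$ after $j$ samples, or at its end if it stops earlier. Let $Q_j$ be the set of arms sampled so far, and let $m^j$ and $W^j$ be the current means and surrogates. Let $\Xi_j$ be the expectation of $F_{Q_j}(W^j_{Q_j})$ over the surrogates only. Then $\Xi_0=F_\emptyset$. By (4) and Jensen's inequality, $\Xi_j\ge h(m^j)$.

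Suppose $\pi$ next samples $g$. If $g\in Q_j$, then Lemma 2.2(2) shows that $\Xi$ increases by at most $c_g$ in conditional expectation. If $g\notin Q_j$, then $g$ is still in its initial state. By (4), adding $g$ to $Q_j$ increases $\Xi$ by at most $w_g$, and the sample then adds at most $c_g$. Summing over the steps,
$$\mathbb Eh(m^j)\le F_\emptyset+\mathsf{Cost}(\pi)+\sum_g w_gq_g.$$
The martingale $m^j$ converges in $L^1$ to the final posterior mean $m^\infty$. The output $K$ satisfies $\mathbb E\mu(K)=\mathbb Em^\infty(K)\le\mathbb Eh(m^\infty)$, which proves the lemma. ∎

Taking $w=0$ and $F_Q(x)=\mathbb Eh(x,W_{S\setminus Q})$ recovers Whittle's bound:
$$\Gamma\le\mathsf{Risk}^*.\tag{5}$$

## 3 A Constant-Factor Algorithm for the Bayes-Basis Problem

In this section, we describe ExchangeRace and prove Theorem 1.2.

### 3.1 Notation

In the current state, let $I$ be a maximum-weight basis for the upper endpoints $(b_g)_{g\in S}$. Every exchange pair $(e,f)$ then satisfies $b_f\le b_e$.

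The *overlap* of an exchange pair is $d_{ef}=b_f-a_e$. We say that *$f$ threatens $e$* if $W_f>a_e$, and that *$e$ threatens $f$* if $W_e<b_f$. Each of these events depends only on the surrogate of the threatening arm, and each requires $d_{ef}>0$.

For $r>0$, let $P_g(r)$ be the probability that $g$ is threatened by some arm of $N(g)$ whose overlap with $g$ is at least $r$. By independence, $1-P_g(r)$ is a product of one-arm probabilities. As a function of $r$, it is a left-continuous step function. Finally, define
$$y_{ef}=\mathbb E(W_f-W_e)_+,\qquad Y=\sum_{(e,f)}y_{ef},\qquad w_g=\sum_{(e,f)\ni g}y_{ef}.$$
Note that $\sum_gw_g=2Y$.

### 3.2 Our Algorithm

The algorithm runs in rounds and recomputes the quantities above in each round. Ties are broken in a fixed order.

> **Algorithm 1:** ExchangeRace
>
> **Data:** A Bayes-Basis instance. **Result:** A basis of $\mathcal M$.
>
> Repeat:
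>
> 1. Let $I$ be a maximum-weight basis for $(b_g)_{g\in S}$.
> 2. If some exchange pair $(e,f)$ has $a_e<a_f$, fix such an $f$. Sample the arm of $N(f)$ with the smallest lower endpoint.
> 3. Otherwise, if $P_g(r)>1/3$ for some arm $g$ and some $r>0$, choose such a pair $(g,r)$ with $r$ as large as possible. Sample $g$.
> 4. Otherwise, let $Z=1+\sum_gw_g/c_g$ and take one random action. With probability $1/Z$, **return** $I$. For each $g$, with probability $w_g/(c_gZ)$, sample $g$.

We call a round *forced* if it uses line 2 or line 3, and a *race* if it uses line 4.

### 3.3 Analysis of the Forced Rounds

We first show that Whittle's bound pays for the forced rounds.

**Lemma 3.1.** *Sampling any arm does not increase $\Gamma$ in expectation. If a forced round samples $g$, then $\Gamma$ decreases by at least $\frac29c_g$ in expectation.*

*Proof.* The posterior expectation of $h(\mu)$ is a martingale, and sampling $g$ changes the law of no surrogate other than $W_g$. By (1), the expected decrease of $\Gamma$ equals $\mathbb E\,G_g(\theta_g(W))$, which is nonnegative. By Lemma 2.2(1), it remains to show that in a forced round
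$$a_g<b_g\qquad\text{and}\qquad\Pr\big[a_g\le\theta_g(W)\le b_g\big]\ge\tfrac29.$$
For every $e\in I$, Lemma 2.1(2) gives $\theta_e(W)\le\max_{f\in N(e)}b_f\le b_e$.

Suppose line 2 fixes $f$ and samples $e$. Then $a_e<a_f\le b_f\le b_e$. By the choice of $e$, every arm of $C_f$ has surrogate at least $a_e$. So Lemma 2.1(1) gives $\theta_e(W)\ge a_e$ with probability 1.

Now suppose line 3 chooses $(g,r)$. Since line 2 did not apply, every exchange pair has $a_f\le a_e$. The arm $g$ belongs to a pair with positive overlap. For this pair $a_f\le a_e<b_f\le b_e$, so $a_g<b_g$. Moreover, the maximality of $r$ gives the following property.

> (∗) Each arm is threatened through a pair of overlap strictly greater than $r$ with probability at most $1/3$.

We distinguish two cases.

1. *The sampled arm is $e\in I$.* With probability above $1/3$, some $f\in N(e)$ has $d_{ef}\ge r$ and $W_f>a_e$. This event depends only on the surrogates outside $I$. Condition on these surrogates and fix such an $f$.

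   Suppose some $e'\in N(f)$ has $W_{e'}<a_e$. Then $a_{e'}<a_e$, so $d_{e'f}>r$. Also $W_{e'}<b_f$, so $e'$ threatens $f$. By (∗) and independence, with conditional probability at least $2/3$ there is no such $e'$. In that case every arm of $C_f$ has surrogate at least $a_e$, and Lemma 2.1(1) gives $\theta_e(W)\ge a_e$.

2. *The sampled arm is $f\notin I$.* By Lemma 2.1(1), we always have $\theta_f(W)\ge\min_{e\in N(f)}a_e\ge a_f$. With probability above $1/3$, some $e\in N(f)$ has $d_{ef}\ge r$ and $W_e<b_f$. Condition on the surrogates inside $I$ and fix such an $e$.

   Suppose some $f'\in N(e)$ has $W_{f'}>b_f$. Then $b_{f'}>b_f$, so $d_{ef'}>r$. Also $W_{f'}>a_e$, so $f'$ threatens $e$. By (∗) and independence, with conditional probability at least $2/3$ there is no such $f'$. In that case every arm of $D_e$ has surrogate at most $b_f$, and Lemma 2.1(2) gives $\theta_f(W)\le b_f$.

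In both cases the required probability is at least $\frac13\cdot\frac23=\frac29$. ∎

### 3.4 Analysis of the Races

In a race, every arm is threatened with probability at most $1/3$. Let
$$R=\mathbb Eh(\mu)-m(I)$$
be the expected regret of returning $I$ in the current state. The next lemma shows that the sum $Y$ cannot be much larger than $R$.

**Lemma 3.2.** *In a race, every exchange pair satisfies $m_f\le m_e$, and $Y\le\frac94R$.*

*Proof.* If $d_{ef}\le0$, then $m_f\le b_f\le a_e\le m_e$. Otherwise, we use $\Pr[W_f>a_e]\le1/3$ and $\Pr[W_e<b_f]\le1/3$ to obtain
$$m_f\le a_e+d_{ef}/3\le b_f-d_{ef}/3\le m_e.$$

For an exchange pair $(e,f)$, let $\mathcal E_{ef}$ be the event that no arm other than $f$ threatens $e$, and no arm other than $e$ threatens $f$. These two conditions involve the disjoint sets $N(e)-f$ and $N(f)-e$. Hence $\Pr[\mathcal E_{ef}]\ge4/9$, and $\mathcal E_{ef}$ is independent of $(W_e,W_f)$.

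On $\mathcal E_{ef}$, every arm of $N(e)-f$ has surrogate at most $a_e\le W_e$. So Lemma 2.1(2) gives $\theta_f(W)\le W_e$. Furthermore, if $W_e<W_f$, then $e$ threatens $f$, and $\mathcal E_{e'f}$ fails for every other $e'\in N(f)$. Therefore
$$(W_f-\theta_f(W))_+\ \ge\sum_{e\in N(f)}\mathbf 1[\mathcal E_{ef}]\,(W_f-W_e)_+,$$
because at most one term on the right is nonzero. Summing over $f$ and using Lemma 2.1(3), we get $\mathbb Eh(W)-m(I)\ge\frac49Y$. The left side equals $R-\Gamma$, which is at most $R$. ∎

The next lemma shows that a policy can improve on returning $I$ only by sampling the arms that the race favors.

**Lemma 3.3.** *Consider a race, and any policy $\pi$ started in the same state. If $\pi$ samples arm $g$ at least once with probability $q_g$, then*
$$\mathsf{Risk}(\pi)+\sum_gw_gq_g\ge R.$$

*Proof.* By downward induction on $Q$, define
$$F_Q(x)=\max\Big\{h(x,m_{S\setminus Q}),\ \max_{g\notin Q}\big(\mathbb EF_{Q+g}(x,W_g)-w_g\big)\Big\}.$$
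These functions are tame and satisfy (4). By Lemma 2.3, it suffices to prove $F_\emptyset\le m(I)$.

For $x\in\mathbb R^Q$, let $V=(x,W_{S\setminus Q})$ and define
$$H_Q(x)=\mathbb E\Big[V(I)+\sum_{(e,f):\,\{e,f\}\cap Q\ne\emptyset}(V_f-V_e)_+\Big].$$
We show $F_Q\le H_Q$ by downward induction, bounding each term in the definition of $F_Q$.

First, let $v=\mathbb EV=(x,m_{S\setminus Q})$. Lemma 2.1(3) gives
$$h(v)\le v(I)+\sum_{(e,f)}(v_f-v_e)_+.$$
The pairs that avoid $Q$ contribute nothing, by Lemma 3.2. Applying Jensen's inequality to the other pairs gives $h(v)\le H_Q(x)$.

Second, let $g\notin Q$. The difference $\mathbb EH_{Q+g}(x,W_g)-H_Q(x)$ is the sum of $y_{ef}$ over the pairs that contain $g$ and avoid $Q$. This sum is at most $w_g$. By the induction hypothesis, $\mathbb EF_{Q+g}(x,W_g)-w_g\le H_Q(x)$.

Hence $F_\emptyset\le H_\emptyset=m(I)$. ∎

### 3.5 Analysis of the Regret and the Cost

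**Theorem 1.2 (rephrased).** *ExchangeRace stops almost surely, and its regret is at most $\mathsf{Risk}^*$. Its forced rounds and its races each have expected total cost at most $\frac92\mathsf{Risk}^*$.*

*Proof.* Let $\mathcal F_t$ be the history of the algorithm before round $t$. Let $\rho_t=h(\mu)-\mu(I)$ if the algorithm returns $I$ in round $t$, and let $\rho_t=0$ otherwise. In a race, $\mathbb E[\rho_t\mid\mathcal F_t]=R/Z$.

We first bound the regret. Fix a policy $\pi$ of finite risk. Run it on the same sequences $(\mu_g,X_{g,1},\dots)$ as the algorithm, with independent coins. Let $K$ be its output and $L_g$ its total number of samples from $g$. Let $\ell_g$ be the number of samples that the algorithm takes from $g$ before round $t$. While the algorithm is running, define
$$\Omega_t=\mathbb E\Big[h(\mu)-\mu(K)+\sum_gc_g(L_g-\ell_g)_+\ \Big|\ \mathcal F_t\Big],\qquad q_g=\Pr[L_g>\ell_g\mid\mathcal F_t].$$
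After it has returned, set $\Omega_t=0$. Then $\Omega_1=\mathsf{Risk}(\pi)$ and $\Omega_t\ge0$. If the algorithm samples $g$, then $\Omega_t$ decreases by exactly $c_gq_g$ in conditional expectation.

Given $\mathcal F_t$, consider the policy that simulates $\pi$ and supplies the already observed samples for free. This is a policy for the current state. Its risk is $\Omega_t$, and it samples $g$ with probability $q_g$. In a race, Lemma 3.3 therefore gives
$$\Omega_t-\mathbb E[\Omega_{t+1}\mid\mathcal F_t]=\frac{\Omega_t}Z+\sum_g\frac{w_g}{c_gZ}\,c_gq_g\ \ge\ \frac RZ=\mathbb E[\rho_t\mid\mathcal F_t].$$
In a forced round, the left side is nonnegative and $\rho_t=0$. Summing over $t$ and taking the infimum over $\pi$, we obtain
$$\mathbb E\sum_t\rho_t\le\mathsf{Risk}^*.\tag{6}$$

Next, we bound the cost of the races. By Lemma 3.2, the conditional expected cost of a race is
$$\sum_g\frac{w_g}{c_gZ}\,c_g=\frac{2Y}Z\le\frac92\cdot\frac RZ=\frac92\,\mathbb E[\rho_t\mid\mathcal F_t].$$
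By (6), the races cost at most $\frac92\mathsf{Risk}^*$ in total.

Finally, we bound the cost of the forced rounds. Let $\Gamma_t$ be the value of $\Gamma$ before round $t$, and set it to zero after the algorithm returns. By Lemma 3.1, $\Gamma_t$ is a nonnegative supermartingale whose expected decrease in a forced round is at least $2/9$ of that round's cost. So the forced rounds cost at most $\frac92\Gamma_1$ in total, which is at most $\frac92\mathsf{Risk}^*$ by (5).

The expected total cost is finite and all the costs $c_g$ are positive, so the algorithm stops almost surely. Its regret is then the left side of (6). ∎

## 4 An Algorithm for Valuated Matroids

In this section, we prove Theorem 1.5. A real function $\omega$ on the bases is a *valuation* [DW92] if it has the following exchange property. For all bases $B,B'$ and every $g\in B\setminus B'$, there is $g'\in B'\setminus B$ such that $B-g+g'$ and $B'+g-g'$ are bases and
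$$\omega(B)+\omega(B')\le\omega(B-g+g')+\omega(B'+g-g').\tag{7}$$

We now let $x(B)$ denote $\omega(B)+\sum_{g\in B}x_g$, and define $h$ and $\theta_g$ accordingly. A best basis can still be found greedily. Inequality (2) still holds for some bijection $\sigma$ whose single exchanges are all bases; this is Murota's upper-bound lemma. Both facts are in [Mur00, Section 5.2]. Equation (1) and Section 2.2 are unchanged.

Given the basis $I$, we compare arms after a shift:

- Within $C_f$, add $s_g=\omega(I)-\omega(I+f-g)$ to the weight, mean, surrogate, endpoints and threshold of each arm $g$.
- Within $D_e$, add $s_g=\omega(I-e+g)-\omega(I)$ instead.

For an exchange pair $(e,f)$, both conventions add $\omega(I-e+f)-\omega(I)$ to the difference between a quantity of $f$ and a quantity of $e$. Thus overlaps, threats, the numbers $y_{ef}$ and the test in line 2 are well defined. The smallest endpoint in line 2 is taken within $C_f$.

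*Proof of Theorem 1.5.* We verify Lemma 2.1 for the shifted quantities.

Let $g\in C_f$, and let $B$ be a best basis containing $g$. Apply (7) to $B$ and $I+f-g$. We obtain $g'\in C_f-g$ with $\omega(B-g+g')-\omega(B)\ge s_{g'}-s_g$. Hence $\theta_g+s_g\ge x_{g'}+s_{g'}$.

Let $g\in D_e$, and let $B$ be a best basis avoiding $g$. Apply (7) to $I-e+g$ and $B$. We obtain $g'\in D_e-g$ with $\omega(B+g-g')-\omega(B)\ge s_g-s_{g'}$. Hence $\theta_g+s_g\le x_{g'}+s_{g'}$.

The third statement follows from (2) as before. The optimality of $I$ for the upper endpoints gives the shifted inequality $b_f\le b_e$. Every comparison between two arms in Section 3 takes place within a single $C_f$ or a single $D_e$, and overlaps agree under the two conventions. The proofs in that section therefore apply to the shifted quantities without change. ∎

## 5 Future Work

We have shown that one-arm stopping problems suffice to approximate the Bayes-optimal exploration policy for every matroid. We have not optimized the constant 10.

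It would be interesting to remove the factor $1+\eta$ from Corollary 1.3, and to replace the expected number of samples by a hard budget. Another direction is to allow many kinds of experiments on each arm, with a ratio that does not depend on their number.

## A Missing Proofs

*Proof of Proposition 1.4.* Compute $U$ at every state by backward induction with (3). Outside $[a,b]$ it equals $m$ or $\theta$, and on $(a,b)$ it equals $\mathbb EU^+-c$. Thus $U$ is piecewise linear, and its breakpoints are endpoints $a$ or $b$ of the state or of its descendants. Each surrogate therefore has at most twice as many values as the chain has states.

A round needs one run of the greedy algorithm, at most $nk$ exchange tests, and polynomially many sums and products over these values. Only arms with $a_g<b_g$ are sampled, since in a race $w_g>0$ requires a pair with positive overlap. At a sink the surrogate is constant, so the number of samples is at most the total number of states.

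For Bernoulli arms, let $c=\min_gc_g$ and keep only the first $H=\lceil(n/(\eta c))^2\rceil$ samples of each arm. A state is the number of zeros and the number of ones observed. If $\mathsf{Risk}^*<c$, then taking no samples is optimal and truncation loses nothing.

Otherwise, simulate any policy as follows. When it needs more than $H$ samples from $g$, draw $\mu'_g$ from the posterior given the first $H$ samples, and generate the remaining samples from $\mu'_g$. For the analysis, define $\mu'_g$ in this way for every arm. The simulated data together with $\mu'$ have the original joint law. Hence the cost does not increase, and the regret increases by at most $\sum_g\mathbb E|\mu_g-\mu'_g|$.

The posterior mean has mean squared error at most $1/(4H)$, because the empirical mean does. So $\mathbb E(\mu_g-\mu'_g)^2\le1/(2H)$. The increase is thus at most $n/\sqrt H\le\eta c\le\eta\,\mathsf{Risk}^*$. ∎

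*Proof of Proposition 1.6.* Let $v_0,v_1,\dots,v_N$ be nonzero vectors over $\mathbb F_2$, with $v_0$ in the span of the others. Let $d^*$ be the least number of vectors among $v_1,\dots,v_N$ that sum to $v_0$. This is the syndrome form of the nearest codeword problem, and approximating $d^*$ within any constant factor is NP-hard [ABSS97].

Take the matroid of these vectors. Let $\mu_0$ be uniform on $\{0,1\}$. For $i\ge1$, let $\mu_i=1/2$ with probability $1/N$, and $\mu_i=3/4$ otherwise.

A basis containing arm 0 fails to be $\frac14$-optimal whenever $\mu_0=0$. Now consider a basis that avoids arm 0 and represents $v_0$ using $d$ of its vectors. It fails exactly when $\mu_0=1$ and one of those $d$ arms has weight $1/2$. This has probability
$$\tfrac12\big(1-(1-1/N)^d\big)\in\Big[\frac d{4N},\frac d{2N}\Big].$$
So we may restrict attention to bases that avoid arm 0, and among them the smallest $d$ is $d^*$. A $C$-approximation of the failure probability gives a $2C$-approximation of $d^*$. ∎

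*Proof of Proposition 1.7.* Let $0<\eta<1/4$. Unless stated otherwise, one sample reveals the weight of an arm.

1. Let $\mu_1$ and $\mu_2$ be Bernoulli with means $1-\eta$ and $\eta$, and let both costs be $\eta^2$. Stopping at once has regret at least $\eta^2$, and any sample costs $\eta^2$. So $\mathsf{Risk}^*\ge\eta^2$.

   By (3), $W_1$ equals $\eta$ with probability $\eta$ and $1-\eta^2/(1-\eta)$ otherwise, and $W_2$ has the law of $1-W_1$. Hence
$$\Gamma=\mathbb E(\mu_2-\mu_1)_+-\mathbb E(W_2-W_1)_+=\eta^2-\eta^2(1-2\eta)=2\eta^3.$$

2. Let $\mu_1$ be uniform on $\{1/2,1\}$, with cost $\eta$. Let $\mu_2=3/4$ with probability $\eta$ and $\mu_2=0$ otherwise, with cost $\eta^2$. Sampling arm 2, and then arm 1 only if $\mu_2>0$, has risk $2\eta^2$.

   A policy that never samples arm 1 has regret at least $\eta/8$. A policy that never selects arm 1 unsampled loses at least $\eta$ whenever $\mu_2=0$. So every committing policy, randomized or not, has risk at least $\eta/8$.

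3. Let all costs be $\eta^2$. Let $\mu_1$ and $\mu_2$ be uniform on $[1/2,1/2+\eta^2]$, with samples that carry no information. Let $\mu_3$ be Bernoulli with mean $\eta$. Sampling arm 3 once gives risk at most $2\eta^2$.

   Until arm 3 is sampled, either sampling rule chooses it with probability at most $2\eta$ per step. If it is ever sampled with probability $p$, the expected cost is therefore at least $p\eta/2$. Stopping without sampling it has conditional regret at least $\eta/4$. So the risk is at least $\eta/4$.

Letting $\eta\to0$ proves all three claims. ∎
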